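# Smoothing Functional Data under an Arbitrary Unknown Error Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of smooth curves from raw functional data when the measurement error is independent of the signal and nothing else is known about it. The error may have any law with a finite second moment and any dependence along the curve. We construct a single estimator that is consistent whenever an oracle who knows the error law can be consistent. It adds the most damaging smooth random curve to the data, regresses the data on the perturbed copy, and keeps the residual. We also determine the price of not knowing the error law, up to constants. An oracle risk $\rho$ becomes $\sqrt\rho$, and no estimator avoids this loss. For $\beta$-smooth curves on $p$ grid points, and errors that are no harder for the oracle than white noise, the optimal rate changes from $p^{-2\beta/(2\beta+1)}$ to $p^{-\beta/(\beta+1)}$. Ignorance of the error law thus costs half of the smoothness. For Gaussian data in this class, with an unstructured error covariance, we obtain the minimax rate jointly in the number of curves and the number of grid points.

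## 1 Introduction

Most analyses of functional data begin by separating smooth curves from measurement error. The raw data are

$$Y_i=X_i+\eta_i,\qquad i=1,\dots,n,$$

where $X_i$ is a smooth random curve and $\eta_i$ is the error. Classical smoothing treats the coordinates of $\eta_i$ as independent or weakly dependent (Ramsay and Silverman, 2005). Correlated errors are a well-known obstacle, because they can pass for signal (Opsomer, Wang and Yang, 2001).

Gao, Shang and Yang (2021, 2024) observed that systematic errors recur across curves and can therefore be learned from the sample. Their factor-augmented smoothing model (FASM) writes $\eta_i=Af_i+\epsilon_i$ and assumes that $X_i$ and $\eta_i$ are independent. They use it for informative errors, misidentified bases and step jumps. In the 2021 paper, the rate and the limit law concern a known basis of fixed size and the part of the estimation error that is orthogonal to the factors.

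Their proposal raises a more basic question. Which errors can be removed by learning from the sample, and how well? We answer it by keeping their independence condition and discarding the error model altogether. There are three main findings.

1. **No error model is needed for consistency.** One estimator, fixed in advance, recovers the curves under every error law for which recovery is possible with the law known (Theorems 1 and 2).

2. **The price of ignorance has a closed form.** Let $R(s)$ be the oracle's risk for signals of expected roughness $s$, where the true signal has $s\le1$. Given only an upper bound $\psi$ on $R$, the optimal large-sample risk is of order
$$\inf_{s\ge1}\{\psi(s)+1/s\}.$$
The lower bound already holds for a single Gaussian factor (Theorem 3).

3. **Gaussian data need only polynomially many curves.** For Gaussian errors no harder than white noise, the minimax risk is of order
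$$p^{-\beta/(\beta+1)}+\min\{p/n,\ n^{-1/(2\beta+2)}\}$$
(Theorem 4). Without normality, uniform accuracy requires exponentially many curves (Theorem 5).

The earlier separation results that we know of restrict the error or use side information. Descary and Panaretos (2019) identify a finite-rank analytic covariance in the presence of a banded one, including cases where individual curves cannot be recovered exactly. Hörmann and Jammoul (2022) recover curves under Gaussian errors with summable autocovariances. Gassiat, Le Corff and Lehéricy (2022) deconvolve an unknown noise law, provided the noise splits into two independent blocks. Tachella, Davies and Jacques (2024) learn denoisers when the noise covariance lies in a specified linear family.

The closest idea is half-sibling regression (Schölkopf et al., 2015), which is related to the use of negative controls (Gagnon-Bartsch and Speed, 2012). It subtracts from the data their regression on an observed variable that is independent of the signal. We have no such variable, so we manufacture an approximate one. In the linear case our estimator uses the covariance of the raw data in place of that of the error, as in Rao (1967) and Capon (1969). The separation of two covariances by parallel sums goes back to Ando (1976). Moran et al. (2020) also train on artificially perturbed data, but they draw the perturbation from the error law, which must be known.

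Section 2 gives three examples. Section 3 states the model and the estimator. Section 4 contains the general theory, Section 5 treats finite samples, and Section 6 concludes. The proofs are in Appendices A to C.

## 2 Motivation

In these examples, roughness is measured by $J(x)=\int_0^1x^2+\int_0^1(x'')^2$.

### 2.1 Factor errors with rough loadings

Let $\eta=\sum_{l\le r}f_la_l$, and suppose that no nonzero combination of the loading curves $a_l$ has finite roughness. A common step jump is an example. If the loadings are known, the rough part of $Y$ determines $\eta$, and the whole error can be subtracted, including its smooth part.

The same holds for a continuous nonlinear factor model $\eta=a(f)$ in which $a(f)-a(f')$ is rough whenever it is nonzero. We would like to achieve this without knowing $r$, the loadings, or even that the error has factor form.

### 2.2 Step jumps at curve-specific locations

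Let $\eta=\pm\mathbf 1_{[\tau,1]}$, with a random sign and an independent uniform location $\tau$. The covariance is that of Brownian motion, so no finite linear factor model applies.

No linear smoother $D$ can be consistent either. With $x(u)=u$, Jensen's inequality gives $E\|D\eta\|^2\ge\|Dx\|^2$, so $D$ cannot both remove the error and preserve a signal proportional to $x$. Yet the jump is visible in every curve. A general method must therefore use more than second moments.

### 2.3 A weak factor that imitates the signal

Let $e_1$ be a very smooth unit curve and $e_k$ an orthogonal, oscillating one, with $J(e_k)$ of order $b^{-2}$ for a small $b$. For independent centered Gaussian variables $U,f$ of equal variance, put

$$X=U(e_1\pm be_k),\qquad \eta=f\sqrt b\,(e_k\mp e_1).$$

An oracle reads the factor from the $e_k$ coordinate and recovers $X$ with mean squared error $O(b^2)$. The law of $Y$, however, is the same for both signs. Someone who does not know the sign cannot tell in which direction to correct the $e_1$ coordinate, and incurs an error of order $b$. We will show that this is the worst possible loss.

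## 3 Model specification and estimation

### 3.1 Model statement

The data take values in a separable real Hilbert space $H$ of dimension $p\le\infty$. For curves on a grid, $H=\mathbb R^p$ with $\|x\|^2=p^{-1}\sum_jx_j^2$. For fully observed curves, $H=L^2[0,1]$. Roughness is a quadratic form

$$J(x)=\sum_k\gamma_k\,(x^{(k)})^2,\qquad x^{(k)}=\langle x,e_k\rangle,$$

where $(e_k)$ is an orthonormal basis and $1\le\gamma_1\le\gamma_2\le\cdots$. If $p=\infty$, we require $\gamma_k\to\infty$. In particular $J(x)\ge\|x\|^2$.

**Model Condition.** The pairs $(X_i,\eta_i)$ are independent copies of $(X,\eta)$, and

- (i) $X$ and $\eta$ are independent;
- (ii) $EX=0$, $EJ(X)\le1$ and $E\|\eta\|^2<\infty$.

Both laws are otherwise unknown. We write $P$ for the law of $\eta$. The bound $EJ(X)\le1$ fixes the units. A nonzero signal mean can be absorbed into $\eta$, and it is restored by the sample mean if the original errors are centered.

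The loss and the risk of an estimator are

$$\operatorname{aMSE}=\frac1n\sum_{i=1}^n\|\hat X_i-X_i\|^2,\qquad \mathcal R_n(\hat X,P)=\sup E(\operatorname{aMSE}),$$

where the supremum is over all signal laws that satisfy the Model Condition.

Write $W\in\mathcal W_s$ if $W$ is a random element of $H$ with $EJ(W)\le s$. Such auxiliary variables are always drawn independently of everything else. For a class $\mathcal G$ of maps $H\to H$, define

$$R_P^{\mathcal G}(s)=\sup_{W\in\mathcal W_s}\ \inf_{g\in\mathcal G}E\|\eta-g(W+\eta)\|^2 .$$

When $\mathcal G$ contains all Borel maps, we write $R_P(s)$ and call it the *oracle profile*. Estimating $\eta$ from $W+\eta$ is equivalent to estimating $W$. Hence $R_P(s)$ is the worst-case risk, at roughness $s$, of an oracle who knows both the error law and the signal law. Every estimator satisfies $\mathcal R_n(\hat X,P)\ge R_P(1)$ by Lemma 1.

For a function $\psi$ on $[1,\infty)$, put

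$$B(\psi)=\inf_{s\ge1}\{\psi(s)+1/s\}.$$

### 3.2 Estimation

Add a large smooth random curve $W$ to the data, and regress $Y$ on $Y+W$. If $W$ hides the signal, the regression can reproduce only the error, and the residual is the signal. We do not know which $W$ hides the signal, so we choose the one that makes the regression worst.

For a class $\mathcal G$ of regression functions, define

$$\ell_n(g,W)=\frac1n\sum_{i=1}^nE_W\|Y_i-g(Y_i+W)\|^2,$$

$$\ell_n(W)=\inf_{g\in\mathcal G}\ell_n(g,W),\qquad M_n(s)=\sup_{W\in\mathcal W_s}\ell_n(W).$$

Here $E_W$ averages over $W$ with the data fixed.

**Algorithm 1.**

1. Choose $\hat m\in\{1,\dots,n\}$ to minimize $M_n(2m)+4/m$.
2. Choose a law for $\hat W\in\mathcal W_{\hat m}$ with $\ell_n(\hat W)\ge M_n(\hat m)-1/n$.
3. Choose $\hat g\in\mathcal G$ with $\ell_n(\hat g,\hat W)\le\ell_n(\hat W)+1/n$.
4. Return $\hat X_i=Y_i-E_{\hat W}\,\hat g(Y_i+\hat W)$.

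**Remark 1.** Let $p<\infty$, let $\mathcal G$ consist of all affine maps, and work in the basis $(e_k)$. With $\hat\Sigma$ the covariance of the empirical law of the raw data, exact optimization gives

$$\hat X_i=K(K+\hat\Sigma)^{+}(Y_i-\bar Y).$$

The matrix $K\succeq0$ maximizes $\operatorname{tr}\{K(K+\hat\Sigma)^+\hat\Sigma\}$ subject to $\sum_k\gamma_kK_{kk}\le\hat m$. This is a semidefinite program. It involves no number of factors and no model for the error covariance.

**Remark 2.** Our bounds hold for any choices in Algorithm 1. For the classes used below, the optimizations can be restricted to fixed countable sets, so the choices can be made measurably.

## 4 Asymptotic theory

### 4.1 Assumptions

**Assumption 1.** The class $\mathcal G$ is a nonempty convex set of Borel maps, each of at most linear growth. If $g\in\mathcal G$ and $x\in H$, then $g(\cdot+x)\in\mathcal G$.

This assumption concerns the method and places no restriction on the data. The affine maps satisfy it. So does the following class.

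Fix a dense sequence $(\omega_l)$ in $H$, and define a unit vector in $\ell^2$ by

$$\phi(y)=\big(2^{-l/2}\cos\langle\omega_l,y\rangle,\ 2^{-l/2}\sin\langle\omega_l,y\rangle\big)_{l\ge1}.$$

Let $\mathcal T_A$ be the set of maps $y\mapsto T\phi(y)$, where $T:\ell^2\to H$ is linear with Hilbert–Schmidt norm at most $A$. A shift of $y$ rotates each pair of coordinates of $\phi$, so Assumption 1 holds. For this class, step 3 is a kernel ridge regression.

For lower bounds and explicit rates we specify the order of smoothness.

**Assumption 2.** For some $\beta\ge1$ and $c_1,c_2>0$, we have $c_1k^{2\beta}\le\gamma_k\le c_2k^{2\beta}$ for all $k$.

The second-derivative penalty corresponds to $\beta=2$. Throughout, $c$, $C$ and the constants in $\asymp$ depend at most on $\beta,c_1,c_2$.

### 4.2 Recovery under an arbitrary error law

Let $\mathbb P_n$ denote the empirical average over the pairs $(X_i,\eta_i)$. Let $\mathbb P$ denote expectation over a fresh pair, and put $\mathbb D_n=\mathbb P_n-\mathbb P$. With $r_g=\eta-g(Y)$, define

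$$\varepsilon_n=\sup_{g\in\mathcal G}\Big\{2|\mathbb D_n\langle X,r_g\rangle|+\big|\mathbb D_n\|r_g\|^2\big|-\tfrac14\mathbb P\|r_g\|^2\Big\}_+ .$$

This is an offset complexity of the kind that governs ordinary least squares (Liang, Rakhlin and Sridharan, 2015).

**Theorem 1.** *Under the Model Condition and Assumption 1, for every realization of the data, Algorithm 1 satisfies*

$$\operatorname{aMSE}\le96\,B(R_P^{\mathcal G})+16\,\varepsilon_n+72/n .$$

The constants depend neither on the dimension nor on the error law. Letting the class grow gives a universal estimator.

**Theorem 2.** *Let $p\le\infty$, and apply Algorithm 1 with $\mathcal G=\mathcal T_{n^{1/5}}$. Let $P$ be any error law with a finite second moment. Let $P_n\to P$ in the 2-Wasserstein distance, for instance $P_n=P$. Then*

$$\limsup_{n\to\infty}\mathcal R_n(\hat X,P_n)\le96\,B(R_P)\le192\sqrt{R_P(1)} .$$

*In particular, the following statements are equivalent:*

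- *(a) some estimator, possibly depending on $P$, has $\mathcal R_n(\hat X,P)\to0$;*
- *(b) $R_P(1)=0$;*
- *(c) the estimator above has $\mathcal R_n(\hat X,P)\to0$.*

**Remark 3.** The sequence $P_n$ allows the resolution to grow with the sample. Suppose that only the first $p_n\to\infty$ coordinates are recorded, with additional independent noise whose mean squared norm tends to zero. The truncated signal satisfies the Model Condition and is within $1/\gamma_{p_n+1}$ of $X$ in mean square. The error laws converge to $P$. Theorem 2 therefore applies with no relation between $n$ and $p_n$.

The next result makes condition (b) concrete.

**Proposition 1.** *Let $p=\infty$.*

- *(i) Suppose that $\eta$ takes values in a Borel set $\mathcal S$ with $J(z-z')=\infty$ for all distinct $z,z'\in\mathcal S$. Then $R_P(1)=0$.*
- *(ii) Let $\eta=\sum_{l\le r}f_la_l$, with $f$ Gaussian and nondegenerate. Then $R_P(1)=0$ if and only if the span of the loadings contains no nonzero curve of finite roughness.*

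Part (i) covers Sections 2.1 and 2.2. It also covers step functions that start at zero and have any random number of jumps, of any sizes and at any locations. The same estimator handles all these cases without being told $\mathcal S$.

### 4.3 The price of not knowing the error law

Call $\psi:[1,\infty)\to(0,\infty)$ a *profile* if $\psi$ is nondecreasing, $\psi(s)/s$ is nonincreasing, and $\psi(1)\le1$. By Lemma 1, every nonzero oracle profile is of this kind. Let

$$\mathcal P(\psi)=\{P:\ R_P(s)\le\psi(s)\text{ for all }s\ge1\}.$$

**Theorem 3.** *Let Assumption 2 hold, and let $\psi$ be a profile with $B(\psi)\ge Cp^{-\beta}$. This restriction is empty if $p=\infty$. There are two Gaussian one-factor error laws $P^\pm\in\mathcal P(\psi)$ such that, for every $n$ and every estimator,*

$$\max_\pm\mathcal R_n(\hat X,P^\pm)\ge c\,B(\psi).$$

*The bound holds with Gaussian signals. Consequently,*

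$$\inf_{\hat X}\ \sup_{P\in\mathcal P(\psi)}\ \limsup_{n\to\infty}\mathcal R_n(\hat X,P)\asymp B(\psi). \tag{1}$$

*The estimator of Theorem 2 attains this order for all $\psi$ simultaneously.*

For $p<\infty$, let $\psi_0$ be the oracle profile of independent standard normal errors at the grid points. Thus $\mathcal P(\psi_0)$ consists of the errors that are *no harder than white noise* for the oracle.

**Corollary 1.** *Let Assumption 2 hold.*

- *(i) Let $Cp^{-2\beta}\le\rho\le1$, with $\rho>0$. Over the class $\{P:R_P(1)\le\rho\}$, the minimax risk in (1) is of order $\sqrt\rho$.*
- *(ii) Let $C\le p<\infty$. Over $\mathcal P(\psi_0)$, the worst-case oracle risk is of order $p^{-2\beta/(2\beta+1)}$, while the minimax risk in (1) is of order $p^{-\beta/(\beta+1)}$. The lower bound holds within the FASM, with one factor and independent $N(0,\sigma^2)$ idiosyncratic errors, for a constant $\sigma>0$.*

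The second rate in (ii) is the classical rate for smoothness $\beta/2$. For the second-derivative penalty, $p^{-4/5}$ becomes $p^{-2/3}$.

The lower bound is a worst case over the class, and its factor is weak. A method built on a correct and narrower error model can do better within that model.

## 5 Finite samples and unstructured error covariances

Let $p<\infty$. Write $\mathcal R_n^G$ for the risk with the supremum restricted to Gaussian signals.

**Theorem 4.**

*(i) If $n\ge Cp$, the affine estimator of Remark 1 satisfies, for every Gaussian error law $P$,*

$$\mathcal R_n^G(\hat X,P)\le C\{B(R_P)+p/n\}.$$

*(ii) Under Assumption 2, for all $n,p\ge C$,*

$$\inf_{\hat X}\ \sup_{P\in\mathcal P(\psi_0),\ P\text{ Gaussian}}\mathcal R_n^G(\hat X,P)\ \asymp\ p^{-\beta/(\beta+1)}+\min\Big\{\frac pn,\ n^{-1/(2\beta+2)}\Big\}.$$

*The rate is attained by Algorithm 1 with a class of affine maps that depends only on $n$, $p$ and $J$.*

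Recovery is thus uniformly consistent whenever $n,p\to\infty$, although the error covariance is not assumed to be sparse, stationary or of low rank. When $p$ and $n$ are comparable, the rate is $n^{-1/(2\beta+2)}$. The limiting rate of Corollary 1 is reached once $n$ is of order $p^{(2\beta+1)/(\beta+1)}$.

No comparable bound holds for all error laws, so the order of the supremum and the limit in (1) matters.

**Theorem 5.** *Under Assumption 2, if $n\le2^{\lfloor p/2\rfloor-1}$, then*

$$\inf_{\hat X}\sup_{P\in\mathcal P(\psi_0)}\mathcal R_n^G(\hat X,P)\ge c .$$

## 6 Conclusion and future work

Independence and smoothness are enough to remove any measurement error that could be removed with its law known. Not knowing the law replaces the oracle risk $R_P(1)$ by $B(R_P)$, and this loss cannot be reduced uniformly. An error model such as the FASM can improve rates and sample requirements, but it is not needed for consistency.

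Three limitations remain. The form $J$ and a bound on the expected roughness must be supplied, since they define what counts as signal. Our constants are not sharp. Finally, the nonlinear estimator solves an infinite-dimensional saddle-point problem, for which we give no efficient algorithm or numerical study. Theorem 1 applies to any convex shift-invariant class, so tractable classes between the affine and the universal ones are a natural next step.

## References

Ando, T. (1976). Lebesgue-type decomposition of positive operators. *Acta Sci. Math. (Szeged)* 38, 253–260.

Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE* 57, 1408–1418.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7, 343–350.

Descary, M.-H. and Panaretos, V. M. (2019). Functional data analysis by matrix completion. *Ann. Statist.* 47, 1–38.

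Gagnon-Bartsch, J. A. and Speed, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. *Biostatistics* 13, 539–552.

Gao, Y., Shang, H. L. and Yang, Y. (2021). Factor-augmented smoothing model for functional data. arXiv:2102.02580.

Gao, Y., Shang, H. L. and Yang, Y. (2024). Factor-augmented model for functional data. *Statist. Sinica* 34, 1–26.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 303–323.

Hörmann, S. and Jammoul, F. (2022). Consistently recovering the signal from noisy functional data. *J. Multivariate Anal.* 189, 104886.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. COLT*.

Moran, N., Schmidt, D., Zhong, Y. and Coady, P. (2020). Noisier2Noise: learning to denoise from unpaired noisy data. *Proc. CVPR*.

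Opsomer, J., Wang, Y. and Yang, Y. (2001). Nonparametric regression with correlated errors. *Statist. Sci.* 16, 134–153.

Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis*, 2nd edn. Springer.

Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. *Proc. Fifth Berkeley Symp.* 1, 355–372.

Schölkopf, B., Hogg, D. W., Wang, D., Foreman-Mackey, D., Janzing, D., Simon-Gabriel, C.-J. and Peters, J. (2015). Removing systematic errors for exoplanet search via latent causes. *Proc. ICML*. arXiv:1505.03036.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8, 171–176.

Tachella, J., Davies, M. and Jacques, L. (2024). UNSURE: self-supervised learning with unknown noise level and Stein's unbiased risk estimate. arXiv:2409.01985.

Tao, T. (2006). Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.* 1, 8–28.

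Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A

This appendix proves the theorems. Proposition 1 is proved in Appendix B, and the lemmas are stated and proved in Appendix C. We write $q=1/(2\beta+1)$.

### Outline of the proof of Theorem 1

Let $S_m$ be a sum of $m$ independent copies of $X$. A perturbation that contains $S_m$ hides the signal, because $X$ is then one of $m+1$ exchangeable summands. This is the mechanism behind the maximal correlation of partial sums (Dembo, Kagan and Shepp, 2001).

We cannot simulate $S_m$. However, $\hat W$ is nearly the most damaging perturbation, so adding $S_m$ to it can increase the regression error only slightly. By convexity, the fitted values then change only slightly too. The fit based on $\hat W$ is therefore close to a fit in which the signal is hidden. This is an energy-increment argument, as in proofs of regularity lemmas (Tao, 2006).

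### Proof of Theorem 1

Put $R=R_P^{\mathcal G}$ and

$$v_n=\mathbb P_n\|X\|^2,\qquad a_m=4/m+\varepsilon_n,\qquad \Delta_m=M_n(2m)-v_n+a_m .$$

We may assume that $\varepsilon_n<\infty$. Step 1 of Algorithm 1 minimizes $\Delta_m$, because $v_n$ and $\varepsilon_n$ do not depend on $m$. Since $X$ is centered, $W\in\mathcal W_s$ implies $W+S_m\in\mathcal W_{s+m}$.

*Step 1: bounds on $\Delta_m$.* Lemma 2 with $W=0$ gives $M_n(m)\ge\ell_n(S_m)\ge v_n-a_m$. Hence

$$M_n(2m)-M_n(m)\le\Delta_m. \tag{2}$$

By shift invariance, for every $g\in\mathcal G$,

$$\ell_n(g,W+S_m)=E_{S_m}\,\ell_n\big(g(\cdot+S_m),W\big)\ge\ell_n(W).$$

If $W\in\mathcal W_{2m}$, then $X+W+S_m\in\mathcal W_{3m+1}$, and this sum is independent of $\eta$. The upper bound in Lemma 2 therefore gives

$$\ell_n(W)\le\ell_n(W+S_m)\le v_n+\tfrac32R(3m+1)+a_m .$$

Taking the supremum over $W$, and using $R(3m+1)\le4R(m)$ from Lemma 1, we obtain

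$$\Delta_m\le6R(m)+8/m+2\varepsilon_n. \tag{3}$$

*Step 2: a fit in which the signal is hidden.* Let $m=\hat m$ and $V=\hat W+S_m\in\mathcal W_{2m}$. For $\delta>0$, choose $h\in\mathcal G$ with $\ell_n(h,V)\le M_n(2m)+\delta$. Lemma 2 holds simultaneously for all regression functions and all perturbation laws, so it applies to these data-dependent choices. Its lower bound gives

$$\mathbb P_nE_V\|\eta-h(Y+V)\|^2\le2(\Delta_m+\delta). \tag{4}$$

*Step 3: comparison with the actual fit.* For fixed $x\in H$, let $h_x=h(\cdot+x)$. The map $(h_x+\hat g)/2$ belongs to $\mathcal G$. The parallelogram identity yields

$$\mathbb P_nE_{\hat W}\|h_x(Y+\hat W)-\hat g(Y+\hat W)\|^2\le2\ell_n(h_x,\hat W)+2\ell_n(\hat g,\hat W)-4\ell_n(\hat W).$$

Average over $x=S_m$, and use steps 2 and 3 of Algorithm 1. Then, by (2),

$$\begin{aligned}
\mathbb P_nE_{\hat W,S_m}\|h(Y+V)-\hat g(Y+\hat W)\|^2&\le2\{M_n(2m)-M_n(m)\}+2\delta+4/n\\
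&\le2\Delta_m+2\delta+4/n .
\end{aligned}\tag{5}$$

*Step 4: conclusion.* We have $\hat X_i-X_i=E_{\hat W}\{\eta_i-\hat g(Y_i+\hat W)\}$. Apply Jensen's inequality, combine (4) and (5), and let $\delta\to0$. This gives $\operatorname{aMSE}\le8\Delta_{\hat m}+8/n$. By the minimality of $\Delta_{\hat m}$ and (3), for every $m\le n$,

$$\operatorname{aMSE}\le48R(m)+64/m+16\varepsilon_n+8/n .$$

Given $s\ge1$, take $m=\min(\lceil s\rceil,n)$. Then $R(m)\le2R(s)$ and $1/m\le1/s+1/n$. Taking the infimum over $s$ proves the theorem. ∎

### Proof of Theorem 2

Let $A_n=n^{1/5}$ and $\phi=\phi(Y)$. Expand $r_g=\eta-T\phi$ and drop the negative term in $\varepsilon_n$. With Hilbert–Schmidt norms on tensor products,

$$\begin{aligned}
\varepsilon_n\le{}&2|\mathbb D_n\langle X,\eta\rangle|+\big|\mathbb D_n\|\eta\|^2\big|+2A_n\|\mathbb D_n(X\otimes\phi)\|\\
&+2A_n\|\mathbb D_n(\eta\otimes\phi)\|+A_n^2\|\mathbb D_n(\phi\otimes\phi)\| .
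\end{aligned}$$

For a Hilbert-valued variable $\xi$, we have $E\|\mathbb D_n\xi\|^2\le E\|\xi\|^2/n$. Recall that $\|\phi\|=1$, that $X$ and $\eta$ are independent, and that the second moments of $P_n$ are bounded. So all terms except the second have expectation $O(A_n^2/\sqrt n)$.

Couple $\eta^{[n]}\sim P_n$ with $\eta\sim P$ so that $\eta^{[n]}\to\eta$ in $L^2$. Then $\|\eta^{[n]}\|^2\to\|\eta\|^2$ in $L^1$. By the law of large numbers, the second term also tends to zero in $L^1$. Thus $E\varepsilon_n\to0$, uniformly over the signal laws.

Now fix $A$ and $s$. Every $g\in\mathcal T_A$ satisfies $\|g(y+x)-g(y)\|\le A\|\phi(x)-\phi(0)\|$. The right side is bounded, continuous in $x$, and zero at $x=0$. The coupling therefore gives

$$\limsup_nR^{\mathcal T_{A_n}}_{P_n}(s)\le\limsup_nR^{\mathcal T_A}_{P_n}(s)\le R_P^{\mathcal T_A}(s).$$

By Lemma 3, the right side decreases to $R_P(s)$ as $A\to\infty$. Theorem 1 now bounds the limiting risk by $96\{R_P(s)+1/s\}$ for every $s\ge1$. The remaining claims follow from Lemma 1. ∎

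### Proof of Theorem 3

Write $B=B(\psi)\in(0,2]$. The definition of $B$, evaluated at $s=2/B$, gives $\psi(2/B)\ge B/2$. The two monotonicity properties of $\psi$ then imply

$$\psi(s)\ge\tfrac B2\min(1,sB/2),\qquad s\ge1. \tag{6}$$

Put $C_1=\max(1,2/c_1)$. Let $k$ be the smallest integer with $b:=k^{-\beta}\le B/(4C_1)$. Then $k\ge2$ and $b\ge cB$. Also $k\le p$, provided that $B\ge4C_1p^{-\beta}$.

Let $U,f$ be independent $N(0,u)$ variables with $u=1/(2c_2)\le1/2$, and set

$$X^\pm=U(e_1\pm be_k),\qquad \eta^\pm=f\sqrt b\,(e_k\mp e_1).$$

Then $EJ(X^\pm)=u(\gamma_1+b^2\gamma_k)\le1$.

*The oracle profile.* Estimating $\eta^\pm$ by zero costs $2ub\le b$. Estimating it by $(W+\eta^\pm)^{(k)}(e_k\mp e_1)$ costs

$$2E(W^{(k)})^2\le2s/\gamma_k\le2sb^2/c_1 .$$

Hence $R_{P^\pm}(s)\le C_1b\min(1,sb)\le\psi(s)/2$, by (6).

*The risk.* Under both signs, $Y^{(1)}$ and $Y^{(k)}$ are independent centered Gaussian variables, with variances $u(1+b)$ and $u(b+b^2)$. The data therefore have the same law in the two models. The posterior means of $X_i^{(1)}=U_i$ are

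$$\frac{u}{\operatorname{Var}Y^{(1)}}\,Y_i^{(1)}\ \pm\ \frac{ub}{\operatorname{Var}Y^{(k)}}\,Y_i^{(k)} .$$

In each model, the mean squared error of an estimator is at least its mean squared distance from the posterior mean. Averaging over the two signs, it is at least

$$\frac{u^2b^2}{\operatorname{Var}Y^{(k)}}\ge\frac{ub}2\ge cB. \tag{7}$$

The upper bound in (1) follows from Theorem 2, since $B(R_P)\le B(\psi)$ on $\mathcal P(\psi)$. ∎

### Proof of Corollary 1

For (i), take $\psi(s)=\rho s$. By Lemma 1, $\mathcal P(\psi)=\{P:R_P(1)\le\rho\}$, and $B(\psi)=2\sqrt\rho$.

For (ii), Lemma 4 gives $\psi_0(1)\asymp p^{-2\beta/(2\beta+1)}$ and $B(\psi_0)\asymp p^{-\beta/(\beta+1)}$. So Theorem 3 applies when $p\ge C$.

It remains to add idiosyncratic errors to $\eta^\pm$. They contribute independent noise of variance $w=\sigma^2/p$ to each coordinate in the basis $(e_k)$. On the span of $e_1$ and $e_k$, each of the two oracle rules above costs an additional $2w$. On the orthogonal complement, the oracle's cost is at most the white-noise profile at level $\sigma$. By Lemma 4, these additions total at most $\psi_0(s)/2$ when $\sigma$ is a small constant. So the new laws still belong to $\mathcal P(\psi_0)$.

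The two data laws still coincide. Since $w\le Cb$, we have $\operatorname{Var}Y^{(k)}\le Cb$. The left side of (7) is therefore still at least $cb$. ∎

### Proof of Theorem 4

*Part (i).* The best affine error depends on $W$ only through its covariance. For Gaussian $W$ and $\eta$, the best rule is affine. Hence $R_P^{\mathcal G}=R_P$.

By Lemma 5(i), there is an event $\Omega$ with $\Pr(\Omega^c)\le2e^{-cn}$ and $E(\varepsilon_n\mathbf 1_\Omega)\le Cp/n$. On $\Omega$, apply Theorem 1.

The identity map belongs to $\mathcal G$, so we always have

$$\frac1n\sum_i\|\hat X_i\|^2\le\ell_n(\hat g,\hat W)\le E_{\hat W}\|\hat W\|^2+1/n\le n+1 .$$

Thus $\operatorname{aMSE}\le2(n+1)+2v_n$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $Cne^{-cn/2}\le C/n$ to the risk.

*Part (ii), upper bound.* Put $b=n^{-1/(2\beta+2)}$. If $p/n\le b$, then part (i) applies for large $n$, and Lemma 4 gives the result.

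Suppose that $p>nb$, and set $s=p^{2\beta}b^{2\beta+1}$. Since $p\ge\sqrt n$ and $\beta\ge1$, we have $s\ge1/b$. Lemma 4 gives $\psi_0(s)\le Cb$.

Let $N$ be the error covariance. The function

$$\operatorname{tr}\{(I-D)K(I-D)^\top\}+\operatorname{tr}(DND^\top)$$

is continuous, convex in $D$ and affine in $K$. The set $\{K\succeq0:\sum_k\gamma_kK_{kk}\le s\}$ is compact and convex. By the minimax theorem (Sion, 1958), the infimum over $D$ and the maximum over $K$ may be interchanged. Their common value is $R_P(s)\le Cb$. Considering matrices $K$ of rank one, we obtain a $D_0$ with

$$\|(I-D_0)x\|^2\le C(b/s)J(x)\quad\text{for all }x,\qquad \operatorname{tr}(D_0ND_0^\top)\le Cb .$$

Since $b/s=(pb)^{-2\beta}$ and $\gamma_p\le c_2p^{2\beta}$, it follows that $\|D_0\|_{\rm op}\le A:=Cb^{-\beta}$.

Let $L=\min(p,\lceil b^{-1/\beta}\rceil)$, and let $\Pi_L$ be the projection onto the span of $e_1,\dots,e_L$. Use Algorithm 1 with

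$$\mathcal G=\{y\mapsto y-Dy+z:\ D=\Pi_LD,\ \|D\|_{\rm op}\le A,\ z\in H\}. \tag{8}$$

This class satisfies Assumption 1 and does not depend on $P$. Take $D=\Pi_LD_0$ and $z=DE\eta$. Since $b/s\le b^2$,

$$\|(I-D)x\|^2\le\|(I-\Pi_L)x\|^2+\|(I-D_0)x\|^2\le Cb^2J(x).$$

Hence $R_P^{\mathcal G}(1/b)\le Cb$, and so $B(R_P^{\mathcal G})\le Cb$.

Taking $W$ Gaussian with covariance $\lambda I$ and letting $\lambda\to\infty$ shows that $\operatorname{tr}N\le\sup_{s'}\psi_0(s')\le1$. Lemma 5(ii) therefore gives

$$E\varepsilon_n\le C\big(A/\sqrt n+LA^2/n\big)\le C\big(b+b^{2-1/\beta}\big)\le Cb .$$

Theorem 1 bounds the risk by $Cb$.

*Part (ii), lower bound.* Theorem 3 supplies the term $p^{-\beta/(\beta+1)}$. For the other term, let $d=\lfloor\min(p/2,nb)\rfloor$. Then $d/n\asymp\min(p/n,b)$ and $d/n\le d^{-q}$.

Let $F$ be the span of the last $d$ basis vectors, with projection $\Pi_F$, and write $t=sp^{-2\beta}$. Since $d\le p/2$,

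$$E\|\Pi_FW\|^2\le Ct\qquad\text{for }W\in\mathcal W_s. \tag{9}$$

Let $\zeta$ be standard Gaussian in $F$. For $\theta\in\{-1,1\}^d$, viewed as an element of $F$, and a constant $\tau\in(0,1)$, set

$$X=Ue_1,\quad U\sim N(0,1/c_2),\qquad \eta=\tau\big\{d^{-1/2}\zeta+n^{-1/2}\langle\theta,\zeta\rangle e_1\big\}.$$

The oracle can estimate each of the two terms of $\eta$ either by zero or by substituting $\Pi_F(W+\eta)$ for $\tau d^{-1/2}\zeta$. By (9),

$$R_P(s)\le\min(\tau^2,Ct)+\frac dn\min(\tau^2,Cdt)\le C\tau^{2-2q}\min(1,t)^q .$$

The last step uses $\min(x,y)\le x^{1-q}y^q$ and $d^{1+q}\le n$. By Lemma 4, all these laws belong to $\mathcal P(\psi_0)$ when $\tau$ is a small constant.

Give $\theta$ the uniform prior. The $\zeta_i$ are observed. Let $\mathbf Z$ be the $n\times d$ matrix with rows $n^{-1/2}\zeta_i^\top$. The first coordinates of the data form the vector $\mathbf U+\tau\mathbf Z\theta$, where $\mathbf U=(U_1,\dots,U_n)^\top$. The Bayes risk is therefore at least

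$$\frac{\tau^2}n\,E\big\|\mathbf Z\{\theta-E(\theta\mid\text{data})\}\big\|^2. \tag{10}$$

Since $d/n\le b$ is small, (V1) in Appendix C shows that all singular values of $\mathbf Z$ lie in $[1/2,2]$ with probability at least $1/2$. Fix such a $\mathbf Z$. Given the other signs, the two values of $\theta_l$ produce Gaussian laws with covariance $I/c_2$ and means at distance at most $4\tau$. So the expected posterior variance of each $\theta_l$ is at least $c$. Hence (10) is at least $cd/n$. ∎

### Proof of Theorem 5

Take $d=\lfloor p/2\rfloor$, and keep $F$, $t$ and $X=Ue_1$ as above. A maximal $1/2$-separated subset $\mathcal C$ of the unit ball of $F$ has at least $2^d$ points, by comparison of volumes. For $h:\mathcal C\to\{-1,1\}$ and $Z$ uniform on $\mathcal C$, let

$$\eta=\tau\{Z+h(Z)e_1\}.$$

The oracle estimates $Z$ by the point of $\mathcal C$ nearest to $\Pi_F(W+\eta)/\tau$. This is correct unless $\|\Pi_FW\|\ge\tau/4$, and a mistake costs at most $8\tau^2$. By (9) and Markov's inequality,

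$$R_P(s)\le C\min(\tau^2,t)\le C\tau^{2-2q}\min(1,t)^q .$$

So $P\in\mathcal P(\psi_0)$ for every $h$ when $\tau$ is a small constant.

Let the values of $h$ be independent random signs. Since $n\le2^{d-1}$, the point $Z_i$ occurs only once in the sample with probability at least $1/2$. On that event, the data carry information about $U_i$ only through $U_i+\tau h(Z_i)$. The expected posterior variance of $U_i$ is then a positive constant. ∎

## Appendix B

### Proof of Proposition 1

(i) The set $H_J=\{x:J(x)<\infty\}$ is a Borel linear subspace. By assumption, the map $(x,z)\mapsto x+z$ is injective on $H_J\times\mathcal S$. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, Corollary 15.2). So $\eta$ is a Borel function of $W+\eta$ whenever $EJ(W)<\infty$.

(ii) Sufficiency follows from (i), with $\mathcal S$ the span of the loadings. Conversely, let $a\ne0$ lie in that span, with $J(a)<\infty$. Since $f$ is nondegenerate, $\eta$ has the law of $f'a+\eta'$, where $f'$ is a nondegenerate Gaussian variable independent of $\eta'$. Take $W=Ua$ with $U\sim N(0,1/J(a))$. Even if $\eta'$ is revealed, only $U+f'$ is observed. Hence $R_P(1)>0$. ∎

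## Appendix C

**Lemma 1.** *For any nonempty class $\mathcal G$, the function $R_P^{\mathcal G}$ is nondecreasing, and $R_P^{\mathcal G}(\lambda s)\le\lambda R_P^{\mathcal G}(s)$ for $\lambda\ge1$. Moreover, $R_P(1)\le1$ and $B(R_P)\le2\sqrt{R_P(1)}$. Every estimator satisfies $\mathcal R_n(\hat X,P)\ge R_P(1)$.*

*Proof.* Monotonicity is immediate. Given $W\in\mathcal W_{\lambda s}$, let $W'$ equal $W$ with probability $1/\lambda$ and zero otherwise. Then $W'\in\mathcal W_s$. The error of each $g$ under $W'$ is at least $1/\lambda$ times its error under $W$. This proves the scaling inequality.

The identity map gives $R_P(1)\le1$. Hence $B(R_P)\le\inf_{s\ge1}\{sR_P(1)+1/s\}=2\sqrt{R_P(1)}$.

Centering $W$ leaves its Bayes error unchanged and does not increase $EJ(W)$. For fixed signal and error laws, the other curves are independent of $(X_i,Y_i)$. So no estimator improves on $E(X_i\mid Y_i)$, which proves the last claim. ∎

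**Lemma 2.** *Let Assumption 1 hold, and fix the data. For $m\ge1$, $g\in\mathcal G$ and $W$ with $EJ(W)<\infty$, put $V=W+S_m$ and*

$$Q=\mathbb PE_V\|\eta-g(Y+V)\|^2,\qquad Q_n=\mathbb P_nE_V\|\eta-g(Y+V)\|^2 .$$

*With $v_n=\mathbb P_n\|X\|^2$ and $a_m=4/m+\varepsilon_n$,*

$$\tfrac12Q_n-a_m\ \le\ \ell_n(g,V)-v_n\ \le\ \tfrac32Q+a_m .$$

*Proof.* Put $r=\eta-g(Y+V)$, $\kappa=\mathbb PE_V\langle X,r\rangle$ and $\kappa_n=\mathbb P_nE_V\langle X,r\rangle$. Since $Y-g(Y+V)=X+r$,

$$\ell_n(g,V)-v_n=Q_n+2\kappa_n .$$

Under $\mathbb PE_V$, the variable $r$ is symmetric in $X$ and the $m$ summands of $S_m$. These $m+1$ variables are independent, identically distributed and independent of $(W,\eta)$. Therefore

$$\kappa=\mathbb PE\Big\langle\frac{X+S_m}{m+1},\,r\Big\rangle,\qquad 2|\kappa|\le2\sqrt{\frac Q{m+1}}\le\frac Q4+\frac4m ,$$

where we used $EX=0$ and $E\|X\|^2\le1$.

Apply the definition of $\varepsilon_n$ to $g(\cdot+x)\in\mathcal G$, and average over $x=V$. This gives

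$$2|\kappa_n-\kappa|+|Q_n-Q|\le Q/4+\varepsilon_n .$$

Adding the two bounds,

$$2|\kappa_n|+|Q_n-Q|\le Q/2+a_m .$$

The upper bound follows at once. Since $Q/2-|Q_n-Q|\le Q_n/2$, we also have $2|\kappa_n|\le Q_n/2+a_m$. This is the lower bound. ∎

**Lemma 3.** *For every $P$ and $s$, $R_P^{\mathcal T_A}(s)$ decreases to $R_P(s)$ as $A\to\infty$.*

*Proof.* For a law $\nu$ on $H$, define

$$F_A(\nu)=\inf_{g\in\mathcal T_A}\int E\|\eta-g(x+\eta)\|^2\,\nu(dx).$$

The integrand is bounded and continuous in $x$. So $F_A$ is upper semicontinuous under weak convergence.

The linear space $\bigcup_A\mathcal T_A$ is dense in $L^2(\lambda;H)$ for every probability measure $\lambda$ on $H$. To see this, let $\varphi$ be orthogonal to it. For each $k$, the Fourier transform of the finite signed measure $\varphi^{(k)}d\lambda$ vanishes at every $\omega_l$. By continuity it vanishes everywhere, so $\varphi=0$. Consequently, $F_A(\nu)$ decreases to the Bayes error under $\nu$.

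The sublevel sets of $J$ are compact. By Markov's inequality, Prokhorov's theorem and the lower semicontinuity of $J$, the laws in $\mathcal W_s$ form a weakly compact set. If $t>R_P(s)$, its closed subsets $\{F_A\ge t\}$ decrease to the empty set. One of them is therefore empty, which proves the claim. ∎

**Lemma 4.** *Let Assumption 2 hold, with $p<\infty$. Let $s\ge1$ and $t=sp^{-2\beta}$. The oracle profile of independent $N(0,\sigma^2)$ errors on the grid, with $0<\sigma\le1$, is at most $C\sigma^{2-2q}\min(1,t)^q$. Moreover,*

$$\psi_0(s)\asymp\min(1,t)^q,\qquad B(\psi_0)\asymp p^{-\beta/(\beta+1)} .$$

*Proof.* The coordinates $\eta^{(k)}$ are independent with variance $\sigma^2/p$. Estimate $W$ by keeping the first $L=\min(p,\lceil(sp/\sigma^2)^q\rceil)$ coordinates. The variance is $\sigma^2L/p$. The squared bias is at most $s/\gamma_{L+1}$ if $L<p$, and zero otherwise. Both are at most $C\sigma^{2-2q}t^q$. Keeping all coordinates costs $\sigma^2$. This proves the upper bound.

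For the lower bound, let $\sigma=1$ and $L=\min(p,\lfloor(sp)^q\rfloor)$. Let the first $L$ coordinates of $W$ be independent $N(0,1/(c_2p))$, and the rest zero. Then $EJ(W)\le L^{2\beta+1}/p\le s$. The Bayes error is $L/\{(1+c_2)p\}\ge c\min(1,t)^q$.

Finally, $\psi_0(s)$ and $1/s$ are monotone in opposite directions, and they have the same order at $s=p^{\beta/(\beta+1)}$. ∎

We use two results from Vershynin (2018, Theorems 4.6.1 and 9.1.1).

**(V1)** Let $\zeta_1,\dots,\zeta_n\in\mathbb R^d$ be independent, centered and isotropic, with sub-Gaussian norms bounded by an absolute constant. For $x\ge0$ and $\delta=(\sqrt d+x)/\sqrt n$, with probability at least $1-2e^{-x^2}$,

$$\Big\|n^{-1}\sum_i\zeta_i\zeta_i^\top-I\Big\|_{\rm op}\le C\max(\delta,\delta^2).$$

**(V2)** Let $G$ be an $n\times d$ standard Gaussian matrix, $\zeta$ a standard Gaussian vector in $\mathbb R^d$, and $\mathcal U\subset\mathbb R^d$ a bounded set. Then

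$$E\sup_{x\in\mathcal U}\big|\,n^{-1/2}\|Gx\|-\|x\|\,\big|\le Cn^{-1/2}\,E\sup_{x\in\mathcal U}|\langle\zeta,x\rangle| .$$

**Lemma 5.** *Let $p<\infty$, and let $X$ and $\eta$ be Gaussian.*

- *(i) For the class of all affine maps and $n\ge Cp$, there is an event $\Omega$ with $\Pr(\Omega^c)\le2e^{-cn}$ and $E(\varepsilon_n\mathbf 1_\Omega)\le Cp/n$.*
- *(ii) Let Assumption 2 hold, and let $\operatorname{tr}\operatorname{Cov}(\eta)\le1$. For the class (8) with $A\ge1$, we have $E\varepsilon_n\le C(A/\sqrt n+LA^2/n)$.*

*Proof.* (i) Write $(X,\eta)$ as a linear function of $\zeta=(1,\zeta')$, where $\zeta'\sim N(0,I_{2p})$. Then $X=T_0\zeta$ with $\|T_0\|_{\rm HS}\le1$. For each affine $g$, we have $r_g=T\zeta$ for some $T$, and $\mathbb P\|r_g\|^2=\|T\|_{\rm HS}^2$.

Put $\Xi=\|\mathbb P_n\zeta\zeta^\top-I\|_{\rm op}$. The expression defining $\varepsilon_n$ is at most

$$2\Xi\|T\|_{\rm HS}+(\Xi-\tfrac14)\|T\|_{\rm HS}^2 .$$

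On $\Omega=\{\Xi\le1/8\}$, this is at most $8\Xi^2$. Multiplying each $\zeta_i$ by an independent random sign centers it and leaves $\Xi$ unchanged. Now (V1) gives $E\Xi^2\le Cp/n$ and $\Pr(\Omega^c)\le2e^{-cn}$.

(ii) Put $\tilde Y=Y-EY$. Every residual has the form $r_g=r_0+z'$, with $r_0=D\tilde Y-X$ and $z'\in H$. Also $\mathbb P\|r_g\|^2=\mathbb P\|r_0\|^2+\|z'\|^2$. We bound three contributions to $\varepsilon_n$.

*The intercept.* The terms that involve $z'$ contribute at most

$$2\|z'\|\big(\|\mathbb P_nr_0\|+\|\mathbb P_nX\|\big)-\tfrac14\|z'\|^2\le4\big(A\|\mathbb P_n\tilde Y\|+2\|\mathbb P_nX\|\big)^2 .$$

The right side has expectation at most $CA^2/n$.

*The cross term.* We have

$$|\mathbb D_n\langle X,r_0\rangle|\le A\sum_k\|\mathbb D_n(X^{(k)}\tilde Y)\|+\big|\mathbb D_n\|X\|^2\big| .$$

Gaussian fourth moments give $E\|\mathbb D_n(X^{(k)}\tilde Y)\|\le C\{E(X^{(k)})^2/n\}^{1/2}$ and $E|\mathbb D_n\|X\|^2|\le C/\sqrt n$. By the Cauchy–Schwarz inequality,

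$$\sum_k\{E(X^{(k)})^2\}^{1/2}\le\Big(\sum_k\gamma_k^{-1}\Big)^{1/2}\le C .$$

So this contribution has expectation at most $CA/\sqrt n$.

*The quadratic term.* Let $\xi=(X,\tilde Y)$, whose covariance $\Sigma$ has trace at most $3$. Define $T\xi=D\tilde Y-\Pi_LX$. Then $\|T\|_{\rm HS}^2\le L(A^2+1)$ and

$$\|r_0\|^2=\|T\xi\|^2+\|(I-\Pi_L)X\|^2 .$$

The second summand does not depend on $D$, and it contributes at most $C/\sqrt n$ in expectation. For the first, put

$$\Lambda=\sup_{\|x\|\le1}\Big|\big(\mathbb P_n\langle x,\xi\rangle^2\big)^{1/2}-\big(\mathbb P\langle x,\xi\rangle^2\big)^{1/2}\Big| .$$

Apply (V2) to the image of the unit ball under $\Sigma^{1/2}$. This gives $E\Lambda\le C/\sqrt n$. As a function of the underlying standard Gaussian matrix, $\Lambda$ is $(3/n)^{1/2}$-Lipschitz. The Gaussian Poincaré inequality then gives $E\Lambda^2\le C/n$.

For every $x$,

$$|\mathbb D_n\langle x,\xi\rangle^2|\le2\Lambda\|x\|\big(\mathbb P\langle x,\xi\rangle^2\big)^{1/2}+\Lambda^2\|x\|^2\le\tfrac14\mathbb P\langle x,\xi\rangle^2+5\Lambda^2\|x\|^2 .$$

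Summing over the rows of $T$ yields

$$\big|\mathbb D_n\|T\xi\|^2\big|-\tfrac14\mathbb P\|r_0\|^2\le5\Lambda^2L(A^2+1).$$

The right side has expectation at most $CLA^2/n$. Adding the three contributions completes the proof. ∎
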